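# Convex Minimization With Errors When the Cost of Accuracy Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a descent method for an arbitrary convex function $f$ on $R^N$ whose values and $\varepsilon$-subgradients can be computed to any tolerance, at a cost bounded by an unknown function of the tolerance. The method stores a fixed number of vectors. Its iterates form a minimizing sequence and, if $f$ has minimizers, converge to the one nearest the starting point. We bound its total work for every cost function and every concave modulus of continuity of the subgradients, neither of which it needs to know. When a bound on the distance to a solution is given, the estimate is optimal among deterministic methods in high dimension, for small target errors, up to absolute factors in the work and the error. Without such a bound an extra factor appears, which is shown to be unavoidable for Lipschitz functions and power costs.

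## 1. Introduction

We consider the minimization of a convex function $f\colon R^N\to R$ that can be evaluated only approximately. A *call* at a point $y$ with tolerance $\delta>0$ returns an affine function $a$ such that

$$a(x)\le f(x)\ \text{ for all } x,\qquad f(y)\le a(y)+\delta. \tag{1}$$

This is the setting of Kiwiel [9]. If $f_\varepsilon(y)$ is within $\varepsilon=\delta/3$ of $f(y)$ and $g$ is an $\varepsilon$-subgradient at $y$, then $a(x)=f_\varepsilon(y)+\langle g,x-y\rangle-2\varepsilon$ satisfies (1). Conversely, (1) supplies a $\delta$-accurate value and a $\delta$-subgradient.

The main result of [9], its Theorem 3.1, says that an aggregate subgradient method with automatically reduced tolerances decreases $f$ to its infimum, and converges to a minimizer if there is one. Loose tolerances are allowed in order to save work, but the theorem does not estimate the work. We obtain the same conclusions for a different method, identify its limit, and give a sharp bound on the work.

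Suppose that a call with tolerance $\delta$ needs between $1$ and $c(\delta)$ units of work, where $c\colon(0,\infty)\to[1,\infty)$ is nonincreasing. We call $c$ a *cost bound*. The method does not know $c$. It can measure the work being spent, and it can abandon a call, in which case it pays for the work done and receives no answer. One may always charge one unit per call, so this framework includes that of [9].

A *modulus* is a continuous, concave, nondecreasing function $\sigma\colon[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We say that $f$ has modulus $\sigma$ on a set $X$ if

$$|g-g'|\le\sigma(|x-x'|)\quad\text{for all } x,x'\in X,\ g\in\partial f(x),\ g'\in\partial f(x').$$

On a ball, every convex $f$ has a constant modulus. Hölder continuous gradients correspond to $\sigma(r)=Lr^\nu$. Let $r(\delta)$ solve $r\sigma(r)=\delta$, put $M(\delta)=\sigma(r(\delta))$, and define

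$$W(D,\varepsilon)=\inf_{0<\delta\le\varepsilon}\ c(\delta)\left[\frac{\varepsilon}{\delta}+\frac{D^2M(\delta)^2}{\varepsilon^2}\right]. \tag{2}$$

Suppose that a minimizer lies within distance $D$ of the starting point, and that $f$ has modulus $\sigma$ within distance $6D$. For small $\varepsilon$, our method reaches error $O(\varepsilon)$ with work $O(W(D,\varepsilon))$ times a factor that depends only on the quality of a guess $R$ for $D$. This factor can be taken to be $(1+|\log(D/R)|)^2$ (Theorem 3.1).

If $N$ is large, every deterministic method needs work of order $W(D,\varepsilon)$, even if it knows $\sigma$, $c$, $D$ and $\varepsilon$, and however it mixes its tolerances (Theorem 4.1). For Lipschitz functions and power costs, we also determine which nondecreasing factors can be achieved by deterministic methods, uniformly in $N$, when $D$ is unknown (Theorem 4.2).

The convergence theory of inexact bundle methods was developed further in [11] and [18]. Level methods with on-demand accuracy appear in [17]. For exact evaluations, the methods of Lan [12], Nesterov [16] and Chen, Lan, Ouyang and Zhang [3] make an optimal number of calls on all Hölder classes. The recent methods of [7] and [14] also adapt to growth conditions, which we do not treat. Thus for $c\equiv1$ our rates on Hölder classes are not new, and in that case [3] needs no extra factor for an underestimated $D$.

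Devolder, Glineur and Nesterov [4], [5] found the tradeoff between speed and error accumulation at a fixed tolerance. Their intermediate method was made universal in [8], where the user still chooses the degree of acceleration and the target accuracy. For Hölder classes and power costs, upper bounds with the exponents of our Corollary 3.4 can be extracted from these papers by tuning to known problem data. Van Dessel and Glineur [20] optimize the tolerances in the error estimate of a given method under a known cost model. Paing and Jacot [19] prove matching cost bounds for smooth problems with steep power costs, in a different model where the gradient error is measured in norm.

To our knowledge, three things are new for the model (1): the lower bound over all adaptive choices of tolerances, its attainment by one method for all $\sigma$ and $c$, and the price of an unknown distance.

Section 2 describes the method and Section 3 analyzes it. The lower bounds occupy Section 4, and Sections 5 and 6 contain variants and closing remarks. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $x^1$ for the starting point. We put $X_\rho=\{x:|x-x^1|\le\rho\}$ and $\varphi(\rho)=\min_{X_\rho}f$. Logarithms are to base 2.

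## 2. The Method

The basic task is the following. Given a point of $X_\rho$ at which $f\le u$, and a number $\eta>0$, either find a point at which $f\le u-6\eta$, or prove that $\varphi(\rho)>u-12\eta$.

We use the accelerated level iteration of [12] and [3], with past linearizations aggregated into one half-space as in [10]. It has an averaging parameter $\tau\in(0,1]$. As in [5] and [16], a smaller $\tau$ exploits smoothness better but requires the smaller tolerance $\tau\eta$.

The new element is the rule for $\tau$. We keep a guess $T$ of the work required. An iteration either lowers an upper estimate of $f$ or uses up part of the squared radius $\rho^2$. In the second case, we halve $\tau$ if the fraction of $\rho^2$ used is less than the fraction of $T$ spent. When calls become too expensive, we double $T$.

**PROCEDURE 2.1.** The data are $\rho>0$, $\eta>0$, $p\in X_\rho$ and $u\ge f(p)$.

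*Step 0 (Initialization).* Set $\ell=u-12\eta$, $w=p$, $v=u$, $z=x^1$, $\tau=1$ and $T=1$.

*Step 1 (Tolerance and allowance).* Set $\delta=\tau\eta$. The calls in Steps 2 and 3 have tolerance $\delta$ and share an allowance of $\tau T$ units of work. If the allowance proves insufficient, abandon the iteration, double $T$, set $\tau=1$ and repeat Step 1.

*Step 2 (Projection).* Make a call at $y=(1-\tau)w+\tau z$, obtaining $a$. Let

$$Q=\{x:\ a(x)\le\ell,\ \langle z-x^1,x-z\rangle\ge0\}.$$

If $Q\cap X_\rho$ is empty, stop with *failure*. Otherwise let $z^+$ be the point of $Q$ nearest to $x^1$.

*Step 3 (Test).* Make a call at $y^+=(1-\tau)w+\tau z^+$, obtaining $a^+$, and let $t$ be the work of the two calls. If $a^+(y^+)\le v-2\delta$, set $w=y^+$ and decrease $v$ by $\delta$ (serious step). Otherwise (null step), halve $\tau$ if $|z^+-z|^2/\rho^2<t/T$.

*Step 4 (Update).* Set $z=z^+$. If $v\le u-6\eta$, stop with *success* and return $w$. Otherwise go to Step 1.

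We record the basic properties of the procedure. By (1) and convexity of the ball, $f(w)\le v$ and $w,z\in X_\rho$ at all times. At Step 1 we have $v>\ell+6\eta$.

Let $S=\{x:f(x)\le\ell\}$ and $H(z)=\{x:\langle z-x^1,x-z\rangle\ge0\}$. Initially $H(z)=R^N$. If $S\subset H(z)$, then $S\subset Q$ by (1), and $Q\subset H(z^+)$ by the projection property. Hence $S\subset Q$ at every iteration, and

$$\text{failure implies }\ \varphi(\rho)>u-12\eta. \tag{3}$$

If $S$ is nonempty, the same inclusion gives $|z-x^1|\le\operatorname{dist}(x^1,S)$. Since $w$ is a convex combination of $p$ and the points $z^+$,

$$|w-x^1|\le\max\{|p-x^1|,\ \operatorname{dist}(x^1,S)\}. \tag{4}$$

From $z^+\in H(z)$ we get $|z^+-x^1|^2\ge|z-x^1|^2+|z^+-z|^2$. Also, each serious step decreases $v$ by $\tau\eta\le\eta$ from a value above $u-6\eta$. Therefore

$$\sum_{\text{null steps}}|z^+-z|^2\le\rho^2,\qquad \sum_{\text{serious steps}}\tau\le7. \tag{5}$$

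The main algorithm applies the procedure with decreasing $\eta$. Since the right radius is unknown, it divides the work among several radii, in the manner of Levin's universal search [13].

**ALGORITHM 2.2.**

*Step 0 (Initialization).* Choose $x^1$, a tolerance $\varepsilon^1>0$, a radius $R>0$, and positive weights $\pi_m$, indexed by all integers $m$, with $\sum\pi_m\le1$. For example, take $\pi_m=\frac13(1+|m|)^{-2}$. Make a call at $x^1$ with tolerance $\varepsilon^1$, obtaining $a^1$ with gradient $g^1$. Set $k=1$.

Then perform rounds $i=1,2,\dots$. In round $i$, for each of the finitely many $m$ with $\pi_m2^i\ge1$, execute the following *run* with $\rho=2^mR$, and cut it off when it needs more than $\pi_m2^i$ units of work. The counter $k$ and the point $x^k$ are carried from one run to the next.

*Step 1 (Start of a run).* Set $p=x^1$, $u=a^1(x^1)+\varepsilon^1$ and $\eta=\varepsilon^1+\rho|g^1|$.

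*Step 2 (Level search).* Put $p_0=p$ and $u_j=u-6j\eta$. For $j=0,1,\dots$, apply Procedure 2.1 to $(\rho,\eta,p_j,u_j)$ and call the returned point $p_{j+1}$. Continue until the first failure, say at $j=s$. Set $p=p_{s'}$ and $u=u_{s'}$, where $s'=\max\{s-1,0\}$.

*Step 3 (Descent test).* Make a call at $x^k$ with tolerance $\eta$, obtaining $a$. Set $x^{k+1}=p$ if $u<a(x^k)$, and $x^{k+1}=x^k$ otherwise. Increase $k$ by 1, halve $\eta$ and go to Step 2.

One pass through Steps 2 and 3 will be called a *stage*. We always have $p_j\in X_\rho$ and $f(p_j)\le u_j$. By (3), Step 2 ends with

$$f(p)\le u<\varphi(\rho)+18\eta. \tag{6}$$

Hence the next stage begins with $u\le\varphi(\rho)+36\eta$. So does the first, because $\varphi(\rho)\ge a^1(x^1)-\rho|g^1|$. Since $\varphi(\rho)\le u_j$ whenever $p_j$ is defined, a stage applies the procedure at most seven times. In particular, only a fixed number of vectors is stored.

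If Step 3 accepts $p$, then $f(p)\le u<a(x^k)\le f(x^k)$. If it does not, then $f(x^k)\le a(x^k)+\eta\le u+\eta$. In both cases, with the $\eta$ of the current stage,

$$f(x^{k+1})\le\min\{f(x^k),\ \varphi(\rho)+19\eta\}. \tag{7}$$

Step 2 discards the last point found, and uses it only to certify that earlier levels are attainable. Suppose that $f$ has minimizers, and let $x^*$ be the one nearest to $x^1$. For $1\le j\le s-1$, the point $p_j$ was computed with the level $\ell=u_{j+1}\ge u_s\ge f(p_s)\ge f(x^*)$. Thus $x^*\in S$ in (4). By induction, every point $p$ retained in Step 2 satisfies $|p-x^1|\le|x^*-x^1|$, and so

$$|x^k-x^1|\le|x^*-x^1|\quad\text{for all }k. \tag{8}$$

## 3. Convergence

Our main result is the following.

**THEOREM 3.1.** *Let $f\colon R^N\to R$ be convex, and let the calls satisfy (1) with cost bound $c$. Then Algorithm 2.2 generates an infinite sequence $\{x^k\}$, and:*

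(i) *$f(x^k)\downarrow\inf f$, whether or not the infimum is finite.*

(ii) *If $f$ has minimizers, then $\{x^k\}$ converges to the one nearest to $x^1$.*

(iii) *Let $D>0$, and suppose that $f$ has a minimizer in $X_D$ and modulus $\sigma$ on $X_{6D}$. Let $m=\lceil\log(D/R)\rceil$ and $0<\varepsilon\le\varepsilon^1$. Then the current iterate satisfies $f(x^k)\le\min f+38\varepsilon$ once the total work of the calls exceeds*

$$\frac{C}{\pi_m}\left[W(D,\varepsilon)+c(\varepsilon)\log\Big(1+\frac{\varepsilon^1}{D\sigma(D)}\Big)\right], \tag{9}$$

*where $C$ is an absolute constant.*

The proof uses two lemmas. Concavity makes $\sigma(r)/r$ nonincreasing, and $M(\delta)^2/\delta=\sigma(r(\delta))/r(\delta)$. Hence

$$M(\delta)\text{ is nondecreasing},\qquad M(\delta)^2/\delta\text{ is nonincreasing}. \tag{10}$$

For $G=\rho\sigma(\rho)$ we have $M(G)=\sigma(\rho)$, so (10) gives

$$\rho^2M(\delta)^2\ge\delta G\quad\text{for }0<\delta\le G. \tag{11}$$

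**LEMMA 3.2.** *If $f$ has modulus $\sigma$ on $X_{3\rho}$, then Procedure 2.1 stops after at most $160\,W(\rho,\eta)$ units of work.*

*Proof.* We first show that every null step satisfies

$$|z^+-z|>\eta/M(\delta). \tag{12}$$

Put $h=y^+-y=\tau(z^+-z)$. The points $y\pm h$ lie in $X_{3\rho}$. For $g_\pm\in\partial f(y\pm h)$,

$$f(y+h)+f(y-h)-2f(y)\le\langle g_+-g_-,h\rangle\le|h|\sigma(2|h|)\le2|h|\sigma(|h|).$$

Using $f(y)\le a(y)+\delta$ and $f(y-h)\ge a(y-h)$, we obtain

$$f(y^+)\le a(y^+)+2\delta+2|h|\sigma(|h|).$$

Moreover, $a(y^+)\le(1-\tau)v+\tau\ell<v-6\delta$. If $|h|\le r(\delta)$, it follows that $a^+(y^+)\le f(y^+)<v-2\delta$, and the step is serious. So a null step has $\tau|z^+-z|>r(\delta)=\tau\eta/M(\delta)$, which is (12).

Next consider the iterations made with one fixed value of $T$. By (5), the serious steps cost at most $7T$. The null steps that leave $\tau$ unchanged have $t\le T|z^+-z|^2/\rho^2$, so they cost at most $T$. There remain the null steps that halve $\tau$, and at most one iteration that is abandoned or ends in failure. These have distinct values of $\tau$ in $\{1,\frac12,\frac14,\dots\}$, so they cost at most $2T$. Thus at most $10T$ units are spent with this $T$. Since every completed call costs at least one unit, there are finitely many such iterations.

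It remains to bound $T$. Fix $\bar\delta\in(0,\eta]$, and let $\bar\tau\le1$ be the power of $\frac12$ with $\bar\delta\le\bar\tau\eta<2\bar\delta$. Suppose that $T$ has reached a value

$$T\ge\bar T:=4c(\bar\delta)\left[\eta/\bar\delta+\rho^2M(\bar\delta)^2/\eta^2\right].$$

An iteration with $\tau\ge\bar\tau$ needs at most $2c(\bar\delta)\le\tau T$ units, so it is not abandoned. For a null step with $\tau=\bar\tau$, relations (12) and (10) give

$$\frac{|z^+-z|^2}{\rho^2}>\frac{\eta^2}{2\rho^2M(\bar\delta)^2}\ge\frac{2c(\bar\delta)}{T}\ge\frac tT,$$

so $\tau$ is not halved. Since each new value of $T$ starts with $\tau=1$, it follows that $\tau$ stays at or above $\bar\tau$ and $T$ is never doubled again.

Thus $T<2\bar T$ throughout. Summing over the powers of 2 taken by $T$, we find that the total work is at most $40\bar T$. Taking the infimum over $\bar\delta$ completes the proof. ∎

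**LEMMA 3.3.** *Let $G=\rho\sigma(\rho)$, $\varepsilon>0$ and $K\ge1$. Then*

$$W(\rho,\varepsilon)\ge c(\varepsilon)\max\{1,(G/\varepsilon)^{1/2}\}, \tag{13}$$

$$W(\rho,K\varepsilon)\le K^{-1/2}W(\rho,\varepsilon)+c(\varepsilon). \tag{14}$$

*Proof.* Let $0<\delta\le\varepsilon$. Then $c(\delta)\ge c(\varepsilon)$, and the bracket in (2) is at least 1. If $\varepsilon\le G$, then by (11) the bracket is at least $\varepsilon/\delta+\delta G/\varepsilon^2\ge2(G/\varepsilon)^{1/2}$. This proves (13).

For (14), use the tolerance $\delta'=\min\{K^{3/2}\delta,K\varepsilon\}$ in the definition of $W(\rho,K\varepsilon)$. Since $\delta\le\delta'\le K^{3/2}\delta$, we have $c(\delta')\le c(\delta)$ and, by (10), $M(\delta')^2/K^2\le K^{-1/2}M(\delta)^2$. The remaining term $c(\delta')K\varepsilon/\delta'$ is at most $K^{-1/2}c(\delta)\varepsilon/\delta$ if $\delta'=K^{3/2}\delta$, and at most $c(\varepsilon)$ if $\delta'=K\varepsilon$. Now take the infimum over $\delta$. ∎

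*Proof of Theorem 3.1.* Fix any integer $m$ and any $\varepsilon\in(0,\varepsilon^1]$. Put $\rho=2^mR$, and let $\sigma$ be any modulus of $f$ on $X_{3\rho}$. One exists because $\partial f$ is bounded on bounded sets. Put $G=\rho\sigma(\rho)$ and $\eta_0=\varepsilon^1+\rho|g^1|$.

By Lemma 3.2 and (13), a stage of a run with this radius costs at most

$$7\cdot160\,W(\rho,\eta)+c(\eta)\le1121\,W(\rho,\eta).$$

Consider the stages up to and including the one with $\varepsilon\le\eta<2\varepsilon$. There are at most $1+\log(\eta_0/\varepsilon)$ of them. By (14), (13) and the inequality $\log x\le2x^{1/2}$, the sum of $W(\rho,\eta)$ over these stages is at most

$$4W(\rho,\varepsilon)+c(\varepsilon)\big[1+\log(G/\varepsilon)+\log(\eta_0/G)\big]\le7W(\rho,\varepsilon)+c(\varepsilon)\log(1+\eta_0/G).$$

Let $A$ be 1121 times the right side. These stages are completed in the first round $i$ with $\pi_m2^i\ge A$. Round $j$ costs at most $2^j$, so the work up to the end of round $i$ is at most $c(\varepsilon^1)+2^{i+1}\le5A/\pi_m$. By (7),

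$$f(x^k)\le\varphi(\rho)+38\varepsilon\quad\text{once the work exceeds }5A/\pi_m. \tag{15}$$

As $\varepsilon$ is arbitrary, arbitrarily many stages are completed, and $\{x^k\}$ is infinite.

(i) The values $f(x^k)$ are nonincreasing by (7). By (15), their limit is at most $\varphi(2^mR)$ for every $m$, and $\varphi(2^mR)\to\inf f$ as $m\to\infty$.

(ii) By (8), the sequence is bounded. By (i) and (8), each accumulation point is a minimizer no farther from $x^1$ than $x^*$, and so it equals $x^*$.

(iii) Here $D\le\rho<2D$. Hence $X_{3\rho}\subset X_{6D}$, $\varphi(\rho)=\min f$ and $W(\rho,\varepsilon)\le4W(D,\varepsilon)$. Since $0\in\partial f(x^*)$, all subgradients on $X_\rho$ have norm at most $\sigma(2\rho)$. If $x'$ maximizes $a^1$ on $X_\rho$, then

$$\rho|g^1|=a^1(x')-a^1(x^1)\le f(x')-f(x^*)+\varepsilon^1\le2\rho\sigma(2\rho)+\varepsilon^1\le4G+\varepsilon^1.$$

Therefore $\log(1+\eta_0/G)\le3+\log(1+\varepsilon^1/(D\sigma(D)))$. Now (15) and (13) give (9), with $C=2\cdot10^5$. ∎

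By (13), the second term in the bracket of (9) is at most the first for all small $\varepsilon$. If $\varepsilon^1\le D\sigma(D)$, this holds for all $\varepsilon$.

**COROLLARY 3.4.** *In Theorem 3.1(iii), let $\sigma(r)=Lr^\nu$ and $c(\delta)=\max\{1,\delta^{-\beta}\}$, where $0\le\nu\le1$ and $\beta\ge0$. As $\varepsilon\to0$ with the other data fixed, $W(D,\varepsilon)$ has exact order $\varepsilon^{-\mu}$, where*

$$\mu=\min\left\{\frac{2+3\beta(1+\nu)}{1+3\nu},\ \ \beta+\frac2{1+\nu}\right\},$$

*and the algorithm reaches error $\varepsilon$ with work $O(\varepsilon^{-\mu})$.*

*Proof.* We have $M(\delta)^2=L^{2/(1+\nu)}\delta^{2\nu/(1+\nu)}$. The two terms in the bracket of (2) are equal at a tolerance $\theta$ of order $\varepsilon^{3(1+\nu)/(1+3\nu)}$. For $\delta\le\theta$ the first term dominates, and $c(\delta)\varepsilon/\delta$ is decreasing. For $\theta\le\delta\le\varepsilon\le1$ the second dominates, and $c(\delta)M(\delta)^2$ is a multiple of a power of $\delta$. So the infimum is attained, within a factor 2, at $\theta$ or at $\varepsilon$. These two choices give the two exponents. ∎

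Thus tolerances of smaller order than the target error pay off exactly when $\beta<2\nu/(1+\nu)$. The algorithm achieves the better exponent without knowing $\beta$ or $\nu$.

The method of [9] does not attain these bounds in general. Apply it to $f(x)=s|x|$ on the real line, with small $s>0$, $x^1=1$, and answers that happen to be exact. Its steps have length at most $s$, and its accuracy test [9, (22)] forces tolerances $O(s^2)$. Reaching error $s/2$ therefore costs at least a multiple of $s^{-1-2\beta}$. For $\beta>1$ this exceeds the order $s^{-2-\beta}$ that (9) gives for all functions with Lipschitz constant 1 and $D=1$.

## 4. Lower Bounds

In this section a *method* is any deterministic rule that selects points and tolerances from the preceding answers, and proposes an approximate solution. Its storage and arithmetic are unrestricted. Every call with tolerance $\delta$ will need exactly $c(\delta)$ units, so abandoned calls carry no information and can be ignored. A repeated call receives its earlier answer.

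We use the resisting oracle of Nemirovsky and Yudin [15]. Smoothing a maximum of shifted affine functions is the approach of Guzmán and Nemirovski [6]. To handle mixed tolerances, we give each affine function its own slope and its own amount of smoothing, both determined by the call that reveals it.

**THEOREM 4.1.** *Let a modulus $\sigma$, a cost bound $c$ and $D>0$ be given. Let $0<\varepsilon\le D\sigma(D)/64$, $W=W(D,\varepsilon)$ and $N\ge W/8+2$. For every method there are a convex $f$, with modulus $\sigma$ on $R^N$ and a minimizer in $X_D$, and answers satisfying (1), such that the point $\hat x$ proposed after $W/16$ units of work satisfies $f(\hat x)\ge\min f+3\varepsilon/4$.*

*Proof.* Take $x^1=0$. The function $\delta M(\delta)^2$ increases continuously from $0$ to $\infty$. Let $\theta$ solve $\theta D^2M(\theta)^2=\varepsilon^3$. Applying (11) with $\rho=D$ and $\delta=\varepsilon/8$ shows that $\theta\le\varepsilon/8$. For $\delta\ge\theta$ the second term in the bracket of (2) is at least the first. Hence

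$$W\le2c(\delta)D^2M(\delta)^2/\varepsilon^2\ \ \text{ for }\theta\le\delta\le\varepsilon,\qquad W\le2c(\theta)\varepsilon/\theta. \tag{16}$$

*Construction.* We shall choose orthonormal vectors $e_i$, numbers $\delta_i\in[\theta,\varepsilon]$ and shifts $0=b_1\le b_2\le\cdots$. They define the pieces

$$\alpha_0(x)=-\varepsilon,\qquad\alpha_i(x)=\tfrac12M(\delta_i)\langle e_i,x\rangle-b_i\quad(i\ge1).$$

For weights $\lambda_i\ge0$ with sum 1, define the affine function

$$a_\lambda(x)=\sum_{i\ge0}\lambda_i\alpha_i(x)-\tfrac12\sum_{i\ge1}\delta_i\lambda_i^2 .$$

Suppose that pieces $0,\dots,i-1$ exist and a new call is made at $y$ with tolerance $\gamma$. If $\gamma>\varepsilon$, add no piece. If $\gamma\le\varepsilon$, add piece $i$ with

$$\delta_i=\max\{\gamma,\theta\},\qquad b_{i+1}=b_i+\delta_i-\gamma,$$

and with $e_i$ orthogonal to the earlier $e_j$ and to all points called so far, including $y$. In either case, answer with the $a_\lambda$ that is largest at $y$ among those built from the existing pieces.

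When $\hat x$ is proposed, let $n$ pieces have been added. Add one more, with $\delta_{n+1}=\theta$ and with $e_{n+1}$ orthogonal to $e_1,\dots,e_n$, to all called points and to $\hat x$. At most $W/16$ calls have been completed, so the dimension suffices. Let $f=\max_\lambda a_\lambda$, using all the pieces. This function is convex.

*The answers satisfy (1).* Each answer is a minorant of $f$. Consider a call $(y,\gamma)$, and let $\lambda$ attain $f(y)$. Every piece $j$ added after this call has $\alpha_j(y)=-b_j\le0$. Let $\xi\le1$ be the total weight of these later pieces.

If $\gamma>\varepsilon$, move that weight to piece 0. This lowers $a_\lambda(y)$ by at most $\varepsilon<\gamma$. Otherwise move it to the piece $i$ added at this call, for which $\alpha_i(y)=-b_i$. The first sum in $a_\lambda(y)$ then grows by at least $\xi(b_{i+1}-b_i)=\xi(\delta_i-\gamma)$, and the subtracted term grows by at most $\xi\delta_i$. Again the loss is at most $\gamma$. The new weights were available when the call was answered, so (1) holds.

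*The function $f$ has modulus $\sigma$.* By strict concavity in $(\lambda_1,\dots,\lambda_{n+1})$, the maximizing $\lambda$ is unique at each point. Hence $f$ is differentiable, with gradient $\frac12\sum_{i\ge1}\lambda_iM(\delta_i)e_i$.

Let $\lambda,\lambda'$ be the maximizers at $x\ne x'$. Put $d=\lambda-\lambda'$, $r=|x-x'|$ and $\Gamma=|\nabla f(x)-\nabla f(x')|$. Adding the first-order optimality conditions for $\lambda$ and $\lambda'$ gives

$$\sum_{i\ge1}\delta_id_i^2\le\sum_{i\ge1} d_i\,[\alpha_i(x)-\alpha_i(x')]=\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le\Gamma r.$$

For every $\delta>0$ we have $M(\delta)^2\le\sigma(r)^2+\delta\sigma(r)/r$. Indeed, the first term is a bound if $r(\delta)\le r$, and the second is a bound if $r(\delta)>r$. Since $\sum d_i^2\le2$,

$$4\Gamma^2=\sum_{i\ge1}M(\delta_i)^2d_i^2\le2\sigma(r)^2+\sigma(r)\Gamma.$$

This forces $\Gamma\le\sigma(r)$.

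*There is a minimizer in $X_D$.* Clearly $f\ge-\varepsilon$. At $\bar x=-2\varepsilon\sum_{i=1}^{n+1}e_i/M(\delta_i)$ every piece is at most $-\varepsilon$, so $f(\bar x)=\min f=-\varepsilon$. The call that created piece $i\le n$ cost at least $c(\delta_i)$. By (16) and the definition of $\theta$,

$$|\bar x|^2=\sum_{i=1}^{n+1}\frac{4\varepsilon^2}{M(\delta_i)^2}\le\frac{8D^2}{W}\sum_{i=1}^nc(\delta_i)+\frac{4D^2\theta}{\varepsilon}\le D^2.$$

*The error at $\hat x$.* The shifts increase only at calls with $\gamma<\theta$, and then by less than $\theta$. By (16), each such call costs at least $W\theta/(2\varepsilon)$, so there are at most $\varepsilon/(8\theta)$ of them. Hence $b_{n+1}\le\varepsilon/8$. Putting all the weight on the last piece gives $f(\hat x)\ge-b_{n+1}-\theta/2\ge-\varepsilon/4$. ∎

If $D$ is given, take $R=D$ and $\pi_0=\frac13$. For small $\varepsilon$ and large $N$, Theorems 3.1 and 4.1 then differ only by absolute factors in the work and the error. If, moreover, $c(\delta/2)\le\kappa c(\delta)$ for all $\delta$, then (2) gives $W(D,\varepsilon/2)\le4\kappa W(D,\varepsilon)$. In that case the two work bounds agree at the same error, up to a factor depending only on $\kappa$.

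We turn to the factor $1/\pi_m$ in (9). A price for an unknown distance is known in stochastic optimization [2]. Here it arises in a deterministic problem, from the cost of accuracy.

**THEOREM 4.2.** *Let $c(\delta)=\max\{1,\delta^{-\beta}\}$ with $\beta>0$, and let $1\le\omega_0\le\omega_1\le\cdots$. The following are equivalent.*

(a) *There are methods, one for each $N$, and positive numbers $K,\bar\varepsilon_0,\bar\varepsilon_1,\dots$ independent of $N$, with the following property. Let $m\ge0$ and $0<\varepsilon\le\bar\varepsilon_m$, and let $f$ be convex, with Lipschitz constant 1 and a minimizer in $X_{2^m}$. Then, for all answers satisfying (1), the point proposed after $K\omega_m4^m\varepsilon^{-2-\beta}$ units of work has error less than $\varepsilon$.*

(b) *$\sum_m1/\omega_m<\infty$.*

*Proof.* Assume (b). Use Algorithm 2.2 with $R=\varepsilon^1=1$ and with $\pi_m$ proportional to $1/\omega_m$ for $m\ge0$. For $\sigma\equiv2$ and $\varepsilon\le1$ we have $W(2^m,\varepsilon)\le5\cdot4^m\varepsilon^{-2-\beta}$. Thus Theorem 3.1(iii), applied with $\varepsilon/39$, gives (a).

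Assume (a). Fix $J$, and for $0\le m\le J$ define $\varepsilon_m$ by $K\omega_m4^m\varepsilon_m^{-2-\beta}=T$, where $T$ is so large that $\varepsilon_m\le\bar\varepsilon_m$. Take $N\ge2T+2$ and $x^1=0$.

At the $i$th new call $(y_i,\gamma_i)$, choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and $y_1,\dots,y_i$. Put $\alpha_i(x)=\langle e_i,x\rangle-\gamma_i$, and answer with whichever of $\alpha_1,\dots,\alpha_i$ is largest at $y_i$. Suppose that after $T$ units of work $n$ such calls have been completed and $\hat x$ is proposed. Put $\alpha_{n+1}(x)=\langle e_{n+1},x\rangle$, with the unit vector $e_{n+1}$ orthogonal to all the earlier vectors and points and to $\hat x$. Define

$$f_m=\max\{-\varepsilon_m,\alpha_1,\dots,\alpha_{n+1}\},\qquad0\le m\le J.$$

At $y_i$ the answer has value at least $-\gamma_i$, while the constant and the later pieces are nonpositive. So the same answers satisfy (1) for every $f_m$.

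Each $f_m$ has Lipschitz constant 1, and $f_m(\hat x)\ge0$. Let $n_m$ be the number of indices $i\le n$ with $\gamma_i<\varepsilon_m$. The minimum $-\varepsilon_m$ of $f_m$ is attained at

$$-\varepsilon_m\Big(e_{n+1}+\sum_{\gamma_i<\varepsilon_m}e_i\Big),$$

a point of squared norm $\varepsilon_m^2(n_m+1)$. The error at $\hat x$ is at least $\varepsilon_m$, so (a) forces $\varepsilon_m^2(n_m+1)>4^m$. Equivalently,

$$(n_m+1)\,\varepsilon_m^{-\beta}>T/(K\omega_m). \tag{17}$$

Since $\omega_m$ is nondecreasing, $\varepsilon_{m+1}^{-\beta}\le q\,\varepsilon_m^{-\beta}$ with $q=4^{-\beta/(2+\beta)}<1$. Therefore

$$\sum_{m=0}^Jn_m\varepsilon_m^{-\beta}=\sum_{i=1}^n\ \sum_{m:\ \varepsilon_m>\gamma_i}\varepsilon_m^{-\beta}\le\frac1{1-q}\sum_{i=1}^n\gamma_i^{-\beta}\le\frac T{1-q}.$$

Also $\sum_{m\le J}\varepsilon_m^{-\beta}=O(T^{\beta/(2+\beta)})$. Sum (17) over $m$, divide by $T$ and let $T\to\infty$. This gives $\sum_{m\le J}1/\omega_m\le K/(1-q)$ for every $J$, which proves (b). ∎

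In this setting, a factor of order $\log D\,(\log\log D)^2$ for large $D$ is therefore attainable, and a factor of order $\log D\,\log\log D$ is not.

## 5. Modifications

If a cost bound $c$ is known, no call has to be interrupted. One charges $c(\delta)$ for each call, and abandons an iteration or a run as soon as its next call would exceed the allowance. The analysis is unchanged.

If a minimizer is known to lie in $X_D$, a single run with $\rho=D$ and no cutoff suffices, and (9) holds without the factor $1/\pi_m$. By (7), the number $19\eta$ is then a computable bound on the error at the end of each stage, so it can serve as a stopping test.

A larger bundle may also be used. The set $Q$ can be intersected with any half-spaces $\{a'\le\ell\}$, where the $a'$ are earlier answers or convex combinations of them. The proofs require only that $Q$ be closed and convex, with $S\subset Q\subset H(z)\cap\{a\le\ell\}$.

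## 6. Conclusions

The descent and convergence properties of Kiwiel's theorem hold, with bounded storage, for a method that also has a sharp bound on its total work. For deterministic methods in high dimension, the work needed to reach a small error is described by (2), up to absolute factors in the work and the error. Ignorance of the smoothness and of the cost of accuracy costs only a constant factor, whereas ignorance of the distance to a solution can cost more.

We have not optimized the constants or tested the method numerically. The lower bounds do not cover randomized methods or small dimensions.
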